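# Perfect Recommendation Subgraphs in Random Graphs: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A web page has room for only a few recommendations, and the choice of these links decides which rarely visited pages can be found. Antikacioglu, Ravi and Sridhar model this choice on a bipartite graph with $l$ discovered and $r$ undiscovered pages. Each discovered page keeps at most $c$ links, and as many undiscovered pages as possible should receive $a$ links. A solution is perfect if it serves $\min(r,\lfloor cl/a\rfloor)$ pages. For Erdős–Rényi graphs, they give a sufficient edge probability of about $a\log l/l$ and a $(1-\epsilon)$-approximation algorithm at that density.

We determine exactly when perfect solutions appear in this model, for fixed $a$ and $c$, with $l,r\to\infty$ at arbitrary relative rates. With high probability, the random graph process contains one from the moment two necessary degree conditions hold. This gives an explicit sharp threshold, which interpolates between the thresholds for bipartite matchings and hypergraph matchings.

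When $r=o(l\log l)$, we also give a randomized algorithm for this model. With high probability it runs in linear time and either finds a perfect solution or certifies that none exists.

## 1 Introduction

### 1.1 Recommendations for Discovery

Visitors often reach the obscure pages of a large site through recommendations on its popular pages. A relevance engine proposes more links than can be displayed, so the site must choose among them. Antikacioglu, Ravi and Sridhar [1] cast this as the *$(c,a)$-recommendation subgraph problem*. The input is a bipartite graph $G=(L,R,E)$ with $|L|=l$ and $|R|=r$. One keeps at most $c$ edges at each vertex of $L$, and maximizes the number of vertices of $R$ that retain at least $a$ edges.

### 1.2 Guarantees on Random Candidate Graphs

The strongest guarantees in [1] concern the random graph $G_{l,r,p}$, in which each edge is present independently with probability $p$.

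- If $cl=(1+\epsilon)ar$ and $p=\gamma\log l/l$ with $\gamma\ge1$, the greedy algorithm serves $r-o(r)$ vertices in expectation [1, Theorem 7].
- For $p\ge a(\log l-\log\log l)/l$, Theorems 9 and 10 of [1] assert that a perfect solution exists with high probability, and that a partition algorithm finds a $(1-\epsilon)$-approximation in time $O(|E|/\epsilon)$.

The lower-order term in the second bound cannot be correct for all parameters. For $c=1$ and $l=ar$, that density leaves about $\log l$ isolated vertices in $L$. We therefore compare with the leading term $a\log l/l$.

### 1.3 Our Contributions

All our results are for Erdős–Rényi graphs with $a,c$ fixed and $l,r\to\infty$.

1. **An exact criterion.** With high probability, a perfect solution appears with the very edge that makes two degree conditions true. No relation between $l$ and $r$ is assumed.
2. **The sharp threshold.** It is asymptotically smaller than $a\log l/l$ by a factor of at least $\min(a,c)$, and by an unbounded factor when $r/l\to\infty$.
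3. **An exact linear-time algorithm for $r=o(l\log l)$.** It succeeds with high probability at every density. In particular, in the setting of the greedy theorem with any fixed $\gamma>1$, it serves all $r$ vertices.

## 2 Related Work

For $a=c=1$ and $l=r$, the threshold and hitting time are the classical results on random matchings of Erdős and Rényi [7] and Bollobás and Thomason [4]. Shamir and Upfal [14] studied factors of higher degree in random graphs. When $ar\le cl$, finding a perfect solution is still a flow problem. When $ar>cl$, one must also decide which vertices of $R$ to serve. This is a matching problem with lower quotas, whose worst-case complexity is studied by Arulselvan et al. [2].

When $r$ is extremely large, the relevant vertices of $R$ have degree exactly $a$, and their neighborhoods form a random $a$-uniform hypergraph on $L$. For $c=1$ this is Shamir's problem. Johansson, Kahn and Vu [9] found the order of its threshold, and Kahn [10, 11] found the sharp threshold and hitting time. Frieze and Pérez-Giménez [8] adapted Kahn's argument to obtain several independent perfect matchings at $1+\epsilon$ times the threshold. These results concern one extreme of our problem. To our knowledge, the threshold and hitting time for general $a,c,l,r$ were not known.

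We use several earlier ideas. Short random adjacency lists go back to Walkup [15]. Bounding augmenting paths through expansion is due to Motwani [12]; see also Bast et al. [3]. Our auxiliary Theorem 6 is a close relative of [8, Theorem 7], whose hypergraph has additional uniformly random edges. We prove the version we need in full. Its three lemmas follow Kahn's strategy of entropy, resampling and extension, and the entropy calculation follows [5, 13]. We replace his global edge-deletion process by an induction on the number of uncovered vertices.

## 3 Our Model

### 3.1 Perfect Recommendation Subgraphs

Put $m=\min(r,\lfloor cl/a\rfloor)$ and $n=\min(l,r)$. The *capacity* of a vertex is $c$ in $L$ and $a$ in $R$. A subgraph is *perfect* if it respects the capacities and $m$ vertices of $R$ have degree $a$. Such a subgraph is an optimal solution.

Call $v\in R$ *useful* if its degree in $G$ is at least $a$. Let $d^*(u)$ be the number of useful neighbors of $u\in L$. A graph with a perfect subgraph satisfies both of the following conditions.

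**(C1)** At most $r-m$ vertices of $R$ are not useful.

**(C2)** $\Delta:=\sum_{u\in L}\max(0,c-d^*(u))\le cl-am$.

The second holds because $am\le\sum_u\min(c,d^*(u))=cl-\Delta$. Adding edges preserves both conditions.

Give each pair in $L\times R$ an independent uniform arrival time in $[0,1]$. Let $G_p$ consist of the pairs that have arrived by time $p$, so $G_p$ is distributed as $G_{l,r,p}$. Logarithms are natural, and *whp* means with probability tending to 1.

### 3.2 The Main Theorems

The expectation of $d^*(u)$ in $G_p$ is
$$\mu(p)=rp\,\Pr[\mathrm{Bin}(l-1,p)\ge a-1].$$
Set
$$x_R=\log\frac{r}{r-m+1},\qquad x_L=\log\frac{cl}{cl-am+1}.$$
Define $p_R=x_R/l$, define $p_L$ by $\mu(p_L)=x_L$, and put $p^*=\max(p_R,p_L)$. Here $p_L$ exists because $\mu$ increases continuously from $0$ to $r$, and $x_L\le\log(am)<r$ for large $r$.

**Theorem 1.** *Fix integers $a,c\ge1$ and let $l,r\to\infty$. Whp, simultaneously for all $p\in[0,1]$, the graph $G_p$ has a perfect $(c,a)$-recommendation subgraph if and only if it satisfies (C1) and (C2). For every fixed $\epsilon\in(0,1)$, whp such a subgraph exists at $(1+\epsilon)p^*$ and does not exist at $(1-\epsilon)p^*$.*

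**Theorem 2.** *Fix integers $a,c\ge1$ and let $l,r\to\infty$ with $r=o(l\log l)$. There is a randomized algorithm with the following property for every $p=p(l,r)$. Given $p$ and a graph drawn from $G_{l,r,p}$, whp it runs in time $O(l+r+|E|)$ and returns either a perfect subgraph or a violation of (C1) or (C2).*

The table evaluates the threshold in the principal ranges.

| Size of $R$ | Asymptotic value of $p^*$ |
|---|---|
| $\limsup r/l<c/a$ | $\log r/l$ |
| $ar=cl$ | $\max(1,a/c)\log l/l$ |
| $\liminf r/l>c/a$ and $r=o(l\log l)$ | $\log l/r$ |
| $r\sim\kappa l\log l$, with $0<\kappa<\infty$ | $\lambda/l$, where $\kappa\lambda\Pr[\mathrm{Poisson}(\lambda)\ge a-1]=1$ |
| $r/(l\log l)\to\infty$ | $\big((a-1)!\log l/(rl^{a-1})\big)^{1/a}$ |

### 3.3 Four Regimes

By passing to subsequences, we may assume that $r/l\to\rho$ and $r/(l\log l)\to\kappa$ in $[0,\infty]$. We may also assume that either $m=r$ throughout or $m<r$ throughout. In the first case $x_R=\log r$, and in the second $x_L=\log l+O(1)$.

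Note that $\mu(p)\sim rp$ whenever $lp\to\infty$. If $\rho<c/a$, then $x_L=O(r/l)$ while $\mu(p_R)\sim(r/l)\log r$, so $p_R>p_L$. If $\rho>c/a$, then $p_R=O(1/r)$ while $p_L\ge x_L/r$, so $p_L>p_R$. With $\rho_0=2c/(2a+1)$, we obtain four regimes.

- **I.** $\rho<\rho_0$. Here $m=r$ and $p^*=\log r/l$.
- **II.** $\rho_0\le\rho\le c/a$. Here $p^*=\Theta(\log n/n)$. If $m=r$, then $lp^*\ge\log r$. Otherwise $\rho=c/a$ and $rp^*\ge\log l-O(1)$.
- **III.** $\rho>c/a$ and $\kappa=0$. Here $m<r$, $p^*\sim\log l/r$ and $lp^*\to\infty$.
- **IV.** $\kappa>0$. Here $m<r$, $\mu(p^*)\sim\log l$ and $lp^*=O(1)$.

Call (C1) *active* in regimes I and II, and (C2) *active* in regimes II, III and IV.

We need two elementary estimates. Retaining each edge of $G_p$ with probability $t\le1$ shows that
$$t^a\mu(p)\le\mu(tp)\le t\mu(p).\tag{1}$$
Next, let $q_j$ be the probability that a given $v\in R$ is useful and adjacent to $j$ given vertices, so $rq_1=\mu$. For $i\le a$ and $l'\le l$, a $\mathrm{Bin}(l',p)$ variable conditioned to be at least $i$ is stochastically dominated by $a+\mathrm{Bin}(l,p)$. To see this, condition on the positions of its first $i$ successes. By symmetry it follows that
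$$q_{j+1}\le q_j\,\frac{a+lp}{l-j}.\tag{2}$$

**Lemma 3.** *For fixed $\epsilon\in(0,1)$, whp the active conditions hold at $(1+\epsilon)p^*$ and one of them fails at $(1-\epsilon)p^*$.*

*Proof.* Let $p=(1+\epsilon)p^*$. If (C1) is active, then $lp\to\infty$ and $lp\ge(1+\epsilon)x_R$. The expected number of vertices that are not useful is therefore
$$O\big(r(lp)^ae^{-lp}\big)=o(r-m+1).$$
If (C2) is active, then $\mu\to\infty$, and $\mu\ge(1+\epsilon)x_L$ by (1). Since $d^*(u)$ is binomial,
$$\mathbb E\Delta=O(l\mu^ce^{-\mu})=o(cl-am+1).$$
Markov's inequality proves the first claim.

Now let $p=(1-\epsilon)p^*$. If $p^*=p_R$, then (C1) is active and $x_R\to\infty$. The number of isolated vertices in $R$ is binomial with mean $(r-m+1)e^{\epsilon x_R-o(1)}$, so (C1) fails whp.

If $p^*=p_L$, then (C2) is active and $x_L\to\infty$. Let $I$ count the vertices with $d^*(u)=0$. By (1),
$$\mathbb EI\sim le^{-\mu}\ge(cl-am+1)e^{\epsilon x_L}/c.$$
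By (2), $rq_2=o(1)$. Two given vertices are thus both counted with probability $(1-2q_1+q_2)^r\le e^{-2\mu+o(1)}$. Chebyshev's inequality gives $I\sim\mathbb EI$ whp, so (C2) fails. ∎

Fix $\eta=1/(10ac)$, and write $p_\pm=(1\pm\eta)p^*$ and $G_\pm=G_{p_\pm}$. Let $\sigma$ be the first time at which the active conditions hold. By Lemma 3, whp $p_-<\sigma\le p_+$. By the same lemma and monotonicity, **Theorem 1 follows once we show that whp $G_\sigma$ has a perfect subgraph.** Section 4 does this in regimes I–III, and Section 5 in regime IV.

## 4 An Algorithm for Recommendation Subgraphs

### 4.1 The List Algorithm

The algorithm samples a list of $k$ neighbors at most vertices, where $k$ is a large constant depending only on $a$ and $c$. It treats a few exceptional vertices directly and completes the solution by a flow on the list edges.

In regimes I and II, put $G^1=G^2=G_-$ and $P=R$. In regime III, write $G_-=G^1\cup G^2$ as a union of independent random graphs with edge probabilities $p_1=\eta p^*$ and $p_2\ge(1-2\eta)p^*$. In that regime, let $P$ be the set of vertices of $R$ with $G^1$-degree at least $k$. Since $lp_1\to\infty$, whp $|P|=(1-o(1))r\ge m$. In all three regimes, let $P_0$ be the first $\lfloor m/2\rfloor$ vertices of $P$.

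The lists are chosen as follows.

- Each $v\in R$ with at least $k$ neighbors in $G^1$ lists $k$ of them uniformly at random.
- In regimes II and III, each $u\in L$ with at least $2k$ $G^2$-neighbors in $P$ also gets a list. It lists $k$ random $G^2$-neighbors in $P_0$ if it has that many, and otherwise $k$ random $G^2$-neighbors in $P\setminus P_0$.

A vertex is *exceptional* if it has no list and lies in $R$ (regime I), in either side (regime II), or in $L$ (regime III).

In regimes I and II, let $R^\circ$ be the set of vertices of $R$ with a list. In regime III, let $R^\circ$ consist of the first $m$ vertices of $P$ and all vertices listed by $L$.

> **Algorithm 1: The list algorithm**
>
> **Data:** The lists, and a graph $G_-\subseteq G\subseteq G_+$ satisfying the active conditions.
>
> 1. Each exceptional $u\in L$ selects $\min(c,d^*(u))$ edges to useful vertices.
> 2. Form a set $Y$ of $m$ useful vertices. Start with the right endpoints from step 1 and the members of $R^\circ$ listed by $L$. Fill up from $R^\circ$ and, if it runs out, from the useful exceptional vertices.
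> 3. Each $v\in Y\setminus R^\circ$ selects further edges until it has $a$. Let $H_0$ be the set of all selected edges.
> 4. Let $X$ be the non-exceptional vertices of $L$ with spare capacity, and $Y'$ the vertices of $Y$ with spare capacity. Use Dinic's algorithm [6] to find a largest set $H$ of list edges between $X$ and $Y'$ such that $H_0\cup H$ respects the capacities.
>
> **Result:** $H_0\cup H$.

### 4.2 Properties of the Lists

Call $R$ the *primary* side if $m=r$, and $L$ the primary side otherwise. The other side is *secondary*. Let $d$ be the capacity of a primary vertex. Secondary vertices can be exceptional only in regime II. Put
$$b=\max(a,c),\qquad\Lambda=2abc+3b,\qquad\gamma=\frac1{32a\Lambda}.$$

**Lemma 4.** *If $k$ is large enough in terms of $a$ and $c$, the following hold whp in regimes I–III.*

1. *$|R^\circ|\le2cl$. In regimes II and III, the lists of $L$ cover at most $m/2+o(l)$ vertices, and $o(l)$ vertices of $L$ are exceptional.*
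2. *Any $s\le\gamma l$ lists whose owners all lie in $L$, or all lie in $R^\circ$, cover at least $\Lambda s$ vertices.*
3. *If $S\subseteq R^\circ$ and $T\subseteq L$ both have more than $\gamma l$ vertices, then more than $cl$ list edges join them.*
4. *In any ball of radius 3 in $G_+$, either there is exactly one exceptional vertex, or there are at most $d$ and all are secondary.*

*Proof.* (1) In regimes II and III we have $|P_0|p_2\to\infty$, where $p_2=p_-$ in regime II. So whp all but $o(l)$ vertices of $L$ have $2k$ $G^2$-neighbors in $P_0$. The claims follow, using $r\le(c/a+o(1))l$ in regimes I and II.

(2) For the lists of $L$, condition on $P$ and on the $G^2$-degrees into $P_0$ and $P\setminus P_0$. For the lists of $R^\circ$, condition instead on the $G^1$-degrees in $R$ and, in regime III, on $G^2$ and the lists of $L$. This determines $R^\circ$. In either case the lists under consideration are independent uniform $k$-subsets of sets of size at least $l/(4a)+k$.

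Reveal the $ks$ entries of $s$ given lists one at a time. While fewer than $\Lambda s$ vertices have appeared, the next entry is a repeat with probability at most $4a\Lambda s/l$. For $k\ge2\Lambda$, failure requires at least $ks/2$ repeats. The probability that some $s$ lists fail is therefore at most
$$\left(\frac{2ecl}{s}\right)^s2^{ks}\left(\frac{4a\Lambda s}{l}\right)^{ks/2}
=\left[\frac{2ecl}{s}\left(\frac{s}{2\gamma l}\right)^{k/2}\right]^s
\le\left(\frac sl\right)^s$$
for large $k$. The sum over $1\le s\le\gamma l$ is $o(1)$.

(3) Under the second conditioning above, the number of entries of lists of $S$ that lie in $T$ is a sum of independent hypergeometric variables. Its mean is at least $k\gamma^2l$, so it falls below half its mean with probability at most $e^{-k\gamma^2l/8}$. There are at most $2^{3cl}$ pairs $(S,T)$, and a large $k$ suffices.

(4) A violation gives a tree of bounded size in $G_+$. This tree contains either two exceptional vertices, at least one of them primary, or $d+1$ secondary exceptional vertices. Since $\max(l,r)p_+=O(\log n)$, rooting the tree on the smaller side shows that the expected number of trees of this size is at most $n^{1+o(1)}$.

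In regimes I and II, a primary vertex has expected $G_-$-degree at least $(1-\eta-o(1))\log n$. In regime II, a secondary vertex has expected degree at least $2/(2d+1)$ times this bound. Given the tree, the numbers of neighbors its vertices have outside it are independent binomials. The specified vertices are therefore all exceptional with probability at most
$$n^{-(1-\eta)(1+1/(2d+1))+o(1)}=n^{-1-\Omega(1)},$$
where we used $2d+1\le3ac$.

In regime III, two vertices of $L$ are specified. Count the vertices of $P$ outside the tree that are $G^2$-adjacent to at least one of them. This count is binomial with mean at least $(2-4\eta-o(1))\log n$, and it must be less than $4k$. That has probability at most $n^{-1.6+o(1)}$. In each regime, the expected number of violations is $o(1)$. ∎

### 4.3 Correctness and Running Time

**Theorem 5.** *Suppose the conclusions of Lemma 4 hold and $n$ is large. On every admissible input, Algorithm 1 returns a perfect subgraph, and its flow computation takes $O(n\log n)$ time.*

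*Proof.* Step 2 is possible by Lemma 4(1), together with (C1) in regimes I and II and $|R^\circ|\ge m$ in regime III.

*The initial edges respect the capacities.* We use Lemma 4(4). In regimes I and II, exceptional vertices are pairwise nonadjacent, and only they select edges. Any other vertex receives at most one selected edge, unless it is primary, in which case it receives at most its capacity $d$. In regime III, the edges that steps 1 and 3 produce from different exceptional vertices form vertex-disjoint graphs. Each of these graphs has at most $c$ vertices in $R$, all of degree at most $a$.

*Enough capacity remains.* The spare capacity of $Y'$ is $am-|H_0|$. That of $X$ is $cl-|H_0|$ in regime I and at least $cl-\Delta-|H_0|$ otherwise. By (C2) in the latter case, $X$ has at least as much spare capacity as $Y'$.

*The remaining lists expand.* Consider the list of a vertex $w\in X\cup Y'$. An entry outside $X\cup Y'$ is exceptional or is an endpoint of $H_0$. Each exceptional vertex accounts for at most $2ac$ such vertices, all within distance 2 of it. By Lemma 4(4), the list of $w$ has at most $2abc$ entries outside $X\cup Y'$.

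Now let $H$ be any feasible edge set in step 4. It uses at most $b$ further entries of each list. By Lemma 4(2), any $s\le\gamma l$ vertices with lists, all in $X$ or all in $Y'$, are joined by list edges outside $H$ to at least $2bs$ vertices of the other set.

*Augmenting paths are short.* Suppose that some $v_0\in Y'$ is unsaturated by $H_0\cup H$. Then some $u_0\in X$ is unsaturated as well. Direct the edges of $H$ from $X$ to $Y'$, and the other list edges from $Y'$ to $X$. We find a directed path of length $O(\log n)$ from an unsaturated vertex of $Y'$ to an unsaturated vertex of $X$.

Let $S_i\subseteq Y'$ be the set reachable from $v_0$ in at most $2i$ steps. If $|S_i|\le\gamma l$, then $S_i$ has at least $2b|S_i|$ out-neighbors. If one is unsaturated, we are done. Otherwise each has an edge of $H$, so $|S_{i+1}|\ge2|S_i|$. Since $|Y'|=O(n)$, within $O(\log n)$ steps we either finish or reach a set $S$ with $|S|>\gamma l$.

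In regimes II and III, run the same search backwards from $u_0$. It either finishes or gives a set $T\subseteq X$ with $|T|>\gamma l$ whose members reach $u_0$ in $O(\log n)$ steps. In regime I, let $T$ be the set of all unsaturated vertices of $X$. Then
$$|T|\ge l-ar/c\ge l/(2a+1)>\gamma l.$$
By Lemma 4(3), more than $cl\ge|H|$ list edges join $S$ and $T$. One of them is outside $H$ and completes the path.

A maximum flow therefore saturates $Y'$, and the output is perfect. The network has $O(n)$ list edges and bounded capacities, so after discarding isolated vertices each phase of Dinic's algorithm takes $O(n)$ time. Each phase increases the length of a shortest augmenting path, so there are $O(\log n)$ phases. ∎

Taking $G=G_\sigma$ proves Theorem 1 in regimes I–III.

*Proof of Theorem 2.* Test (C1) and (C2) in linear time and report any violation. If $p<p_-$, whp there is one. Otherwise, give the input edges independent uniform arrival times in $[0,p]$. This recovers the process up to time $p$, from which $G^1$, $G^2$ and the lists can be sampled in linear time.

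Whp, if the input passes the test, then $G_{\min(p,p_+)}$ satisfies the active conditions. Interleave the three versions of Algorithm 1 on this graph, and return the first perfect subgraph found. The version for the correct regime succeeds whp in time $O(l+r+|E|+n\log n)$. Finally, $lrp_-=\Omega(n\log n)$, so whp $n\log n=O(|E|)$. ∎

## 5 Recommendation Subgraphs for Very Long Tails

In regime IV, the expected degree in $R$ is bounded, so long lists are no longer available at most vertices. We instead view each useful vertex as a hyperedge on $L$.

### 5.1 Matchings in a Sparse Random Hypergraph

In this section $k$ grows logarithmically.

**Theorem 6.** *Fix $a\ge1$ and $\alpha>0$. Let $V$ have $N$ vertices, where $a\mid N$ and $N\to\infty$, and let $k\sim\alpha\log N$. Each vertex independently chooses $k$ independent uniform $a$-subsets of $V$ containing it. Whp the resulting hypergraph $\mathcal H$ has a perfect matching.*

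The case $a=1$ is trivial, so assume $a\ge2$. Label the $kN$ hyperedges, call the vertex that chose a hyperedge its *root*, and put $D=ak$. A given pair of vertices lies in three hyperedges with probability $O((k/N)^3)$. So whp every pair lies in at most two.

Let $F$ be a subhypergraph on a vertex set $U$ with $a\mid|U|$. Write $\Phi_j(F)$ for the number of its matchings that leave exactly $aj$ vertices of $U$ uncovered. These matchings have size $t=|U|/a-j$. Write $F-Z$ for the result of deleting the vertices of $Z$, and set $\Phi_j(F-Z)=0$ if $Z\not\subseteq U$.

Call $F$ *$(j,\epsilon)$-rich* if every pair lies in at most two of its hyperedges, $at\ge(1-\epsilon)N$, and
$$\Phi_j(F)\ge(De^{1-a})^te^{-\epsilon N}.$$
We first show that the matchings of a rich hypergraph are spread over almost all hyperedges.

**Lemma 7.** *Let $F$ be $(j,\epsilon)$-rich, with $\epsilon\le1/2$. Choose $M$ uniformly among the matchings counted by $\Phi_j(F)$, and put $w_e=\Pr[e\in M]$ for each of the $kN$ labels. Then $\sum_ew_e^2=O(N/\log D)$. Moreover, at most $(\zeta(\epsilon)+o(1))kN$ labels have $w_e<1/(2D)$, where $\zeta(\epsilon)\to0$ as $\epsilon\to0$. The estimates are uniform in $F$ and $j$.*

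*Proof.* Give the vertices independent uniform values in $[0,1]$ and scan them in decreasing order. For $e\in M$, let $x(e)$ be its first vertex. Let $A_e$ be the total weight $w_f$ of the hyperedges $f\ni x(e)$ that avoid both the uncovered set and the members of $M$ met before $e$. Then $w_e\le A_e\le1$.

Fix the order and the uncovered set. Consider the procedure that repeatedly covers the first remaining vertex by an available hyperedge, chosen with probability proportional to its weight. It produces $M$ with probability $\prod_{e\in M}w_e/A_e$, so these products sum to at most 1. There are at most $e^{h(\epsilon)N}$ possible uncovered sets, where $h$ is the binary entropy function. Jensen's inequality gives
$$\log\Phi_j(F)\le h(\epsilon)N+\sum_ew_e\log\frac1{w_e}+\Gamma,
\qquad\Gamma=\mathbb E\sum_{e\in M}\log A_e\le0.$$

Let $\psi(x)=x\log x-x+1\ge0$. Using $\sum_ew_e=t$ and richness, we obtain
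$$\frac1D\sum_e\psi(Dw_e)=\sum_ew_e\log(Dw_e)-t+\frac Na
\le(a-1)t+\Gamma+(2\epsilon+h(\epsilon))N.\tag{3}$$
The right side is at most $O(N)$. Hence the weights exceeding $D^{-1/2}$ sum to $O(N/\log D)$. The other weights contribute at most $ND^{-1/2}$ to $\sum_ew_e^2$, which proves the first claim.

We now improve the bound on $\Gamma$. Call $f$ *tangled* if two of its vertices lie in the same member of $M$. Let $b_x$ be the total weight of tangled hyperedges containing $x$.

Given $M$ and $e\in M$, the vertex $x(e)$ is uniform in $e$. The $a$-th power $z$ of its value is uniform in $[0,1]$ and independent of $x(e)$. An untangled $f\ni x(e)$ that avoids the uncovered set meets $a-1$ other members of $M$. All of them come after $e$ with conditional probability $z^{a-1}$. Thus
$$\mathbb E[A_e\mid M,x(e),z]\le z^{a-1}+b_{x(e)}.$$

The function $\phi(y)=\int_0^1\log(z^{a-1}+y)\,dz$ is increasing, concave and continuous on $[0,\infty)$, with $\phi(0)=1-a$. Two applications of Jensen's inequality give $\Gamma\le t\phi(\bar b)$, where
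$$\bar b=\frac1{at}\,\mathbb E\sum_xb_x
\le\frac1t\sum_{(e,f):\,|e\cap f|\ge2}w_ew_f
\le\frac{a^2}{t}\sum_ew_e^2=o(1).$$
The last inequality holds because each hyperedge of $F$ shares a pair with at most $a^2$ hyperedges of $F$.

The right side of (3) is therefore at most $(2\epsilon+h(\epsilon)+o(1))N$. Each label with $w_e<1/(2D)$ contributes at least $\psi(1/2)/D$ to the left side. The second claim follows. ∎

For a hyperedge $e$ of $F$ we have $\Phi_j(F-e)=w_e\Phi_j(F)$. Lemma 7 thus says that deleting the vertices of a typical hyperedge costs a factor $O(D)$. We next show the same for a typical $a$-set.

**Lemma 8.** *For every $\theta\in(0,1)$ there are $\epsilon>0$ and $K\ge1$ such that whp the following holds. Whenever $|U|\ge N-a^2$ and $F=\mathcal H[U]$ is $(j,\epsilon)$-rich, all but a $\theta$ fraction of the $a$-sets $Z\subseteq V$ satisfy*
$$\Phi_j(F-Z)\ge\frac{\Phi_j(F)}{KD}.$$

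*Proof.* Put $\theta'=\theta/48$ and choose $\epsilon\le1/4$ with $\zeta(\epsilon)<\theta'$. Let $s=\nu k$, where the constant integer $\nu$ is so large that $e^{-\theta^2s/32}\le N^{-a^2-2}$. Set $K=2e^{2\nu/\theta'}$.

Fix $U$ and $j$. We use the standard device of symmetrization by a second sample. Sample $s$ labels independently and uniformly, with hyperedges $e_1,\dots,e_s$. Let $Z_i$ be a fresh uniform $a$-set containing the root of $e_i$. Obtain $F'$ from $F$ by removing the sampled hyperedges, and put $g(Z)=\Phi_j(F'-Z)$. Let $\mathcal E$ be the event that the labels are distinct and some real $\lambda$ satisfies
$$|\{i:g(e_i)\ge\lambda\}|-|\{i:g(Z_i)\ge\lambda\}|\ge\theta s/4.$$

Condition on distinct labels, on all unsampled hyperedges, and on the unordered pairs $\{e_i,Z_i\}$. This fixes $g$, while the orders within the pairs are independent and uniform. Only $2s+1$ choices of $\lambda$ matter, so Hoeffding's inequality gives
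$$\Pr[\mathcal E]\le(2s+1)e^{-\theta^2s/32}.\tag{4}$$

Now fix an outcome $\mathcal H$ for which $F$ is rich but the conclusion fails. We show that $\Pr[\mathcal E\mid\mathcal H]\ge1/2$, using $\lambda=\Phi_j(F)/(KD)$. Given $\mathcal H$, the $Z_i$ are independent uniform $a$-sets, and $g(Z)\le\Phi_j(F-Z)$. So with probability $1-o(1)$, at least $\theta s/2$ indices have $g(Z_i)<\lambda$.

For a given $i$, Lemma 7 shows that $\Phi_j(F-e_i)\ge\Phi_j(F)/(2D)$ with probability at least $1-\theta'$. Condition on such a label. Remove the other sampled hyperedges from $F-e_i$ one at a time, and at each step let $\xi$ be the fraction of the current matchings destroyed. Stop if some $\xi$ exceeds $1/2$, or if the sum of the $\xi$'s exceeds $\nu/\theta'$.

Since $1-\xi\ge e^{-2\xi}$ for $\xi\le1/2$, at least $\lambda$ matchings remain as long as we have not stopped. The current hypergraph is then $(j,2\epsilon)$-rich. Writing $w_e$ for its weights, the next step satisfies
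$$\Pr[\xi>1/2]\le\frac{4\sum_ew_e^2}{kN}=o(1/k),
\qquad\mathbb E\xi=\frac{\sum_ew_e}{kN}\le\frac1k.$$
By a union bound and Markov's inequality, we stop with probability at most $\theta'+o(1)$. Hence $\Pr[g(e_i)<\lambda]\le3\theta'$.

By Markov's inequality again, with probability at least $3/4$ at most $\theta s/4$ indices have $g(e_i)<\lambda$. This proves $\Pr[\mathcal E\mid\mathcal H]\ge1/2$.

By (4), the pair $(U,j)$ violates the lemma with probability $O(sN^{-a^2-2})$. There are $O(N^{a^2+1})$ such pairs. ∎

We can now cover $a$ more vertices using the hyperedges they chose.

**Lemma 9.** *There are $\epsilon>0$ and $K'\ge1$ such that whp, for every $j$ and every $a$-set $X$ for which $\mathcal H-X$ is $(j,\epsilon)$-rich,*
$$\Phi_j(\mathcal H)\ge\frac D{K'}\,\Phi_j(\mathcal H-X).$$

*Proof.* Choose $\theta$ with $(8a\theta)^{\alpha/2}\le e^{-a-2}$, and let $2\epsilon$ and $K$ be the constants supplied by Lemma 8. Call a set $W\subseteq V\setminus X$ of size $a(a-1)$ *good* if
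$$\Phi_j(\mathcal H-X-W)\ge\frac{\Phi_j(\mathcal H-X)}{(KD)^{a-1}}.$$

Suppose that the conclusion of Lemma 8 holds and $\mathcal H-X$ is $(j,\epsilon)$-rich. Delete $a-1$ independent uniform $a$-sets in succession. As long as each deletion costs a factor at most $KD$, the hypergraph remains $(j,2\epsilon)$-rich. The union of these sets is therefore good with probability at least $1-a\theta$. Conditional on the sets being disjoint from each other and from $X$, their union is uniform. So at least a $1-a\theta$ fraction of the sets $W$ are good.

Now fix $X$ and $j$, and condition only on an outcome of $\mathcal H-X$ with this last property. The hyperedges rooted in $X$ are independent of $\mathcal H-X$. A tuple in $\mathbb Z_k^a$ selects one hyperedge rooted at each vertex of $X$. Call the tuple *successful* if these hyperedges are disjoint and have union $X\cup W$ with $W$ good. Each tuple fails with probability at most $a\theta+O(1/N)\le2a\theta$.

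Partition $\mathbb Z_k^a$ into the $k^{a-1}$ cosets of the subgroup generated by $(1,\dots,1)$. The $k$ tuples in a coset use disjoint sets of labels, so they succeed independently. At least half of them fail with probability at most
$$2^k(2a\theta)^{k/2}\le N^{-a-2+o(1)}.$$
A union bound over cosets, $X$ and $j$ shows that whp there are at least $k^a/2$ successful tuples in every such case.

Each successful tuple extends every matching counted by $\Phi_j(\mathcal H-X-W)$ to one counted by $\Phi_j(\mathcal H)$. All these extensions are distinct. We may take $K'=2a^aK^{a-1}$. ∎

*Proof of Theorem 6.* Take $\epsilon$ and $K'$ from Lemma 9, and choose a small $\delta>0$ with
$$a\delta+\delta\log K'+a\delta\log(e/\delta)<\epsilon.\tag{5}$$
Put $j_0=\lfloor\delta N\rfloor$ and $\Psi_j=\Phi_j(\mathcal H)/(De^{1-a})^{N/a-j}$.

Since $k\to\infty$, Chernoff's inequality and a union bound show that whp every set $U$ with $|U|\ge aj_0$ spans at least $(1-o(1))kN(|U|/N)^a$ hyperedges. Choosing $t=N/a-j_0$ disjoint hyperedges in succession gives
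$$\Phi_{j_0}(\mathcal H)\ge e^{-o(N)}\frac{(kN)^t}{t!}\prod_{i=0}^{t-1}\left(1-\frac{ai}N\right)^a
\ge(De)^te^{-N-o(N)}.$$
Here we used $t!\le e^{o(N)}(N/(ae))^t$, and that the product over all $i<N/a$ is at least $e^{-N}$. Thus $\Psi_{j_0}\ge e^{-a\delta N-o(N)}$.

For $1\le j\le j_0$, double counting gives
$$\sum_{|X|=a}\Phi_{j-1}(\mathcal H-X)=\binom{aj}{a}\Phi_j(\mathcal H).$$
So some $X$ has $\Phi_{j-1}(\mathcal H-X)\ge(j/N)^a\Phi_j(\mathcal H)$. If $(j/N)^a\Psi_j\ge e^{-\epsilon N}$, then $\mathcal H-X$ is $(j-1,\epsilon)$-rich, and Lemma 9 gives
$$\Psi_{j-1}\ge\frac{(j/N)^a}{K'}\,\Psi_j.$$
Each of these factors is at most 1, and
$$\prod_{j=1}^{j_0}\frac{(j/N)^a}{K'}\ge\exp\big(-(\delta\log K'+a\delta\log(e/\delta)+o(1))N\big).$$
By (5) and downward induction, the richness condition holds at every step. Hence $\Psi_0>0$, and $\mathcal H$ has a perfect matching. ∎

### 5.2 From Hypergraph Matchings to Recommendations

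*Proof of Theorem 1 in regime IV.* A *star* is a vertex of $R$, its center, together with $a$ of its edges. The other endpoints are its leaves. We need $m$ stars in $G_\sigma$ with distinct centers, using each leaf at most $c$ times. We first cover the low-degree vertices of $L$, and then apply Theorem 6 to $c$ hypergraphs.

**Low-degree vertices.** Split $R=R_1\cup R_2$ with $|R_1|=\lfloor r/10\rfloor$. By (1), $\mu(p_-)\ge(0.9-o(1))\log l$ and $\mu(p_+)=O(\log l)$. By (2), at both times $rq_j=O(l^{1-j}\log l)$ for $j\le3$.

Let $T$ be the set of vertices of $L$ that have fewer than $\sqrt{\log l}$ useful neighbors in $R_2$ in the graph $G_-$. A vertex lies in $T$ with probability at most $l^{-0.81+o(1)}$, so whp $|T|\le l^{1/5}$.

Define a graph $J$ on $L$ by joining two vertices if they have a common useful neighbor in $G_+$. Define $J_2\subseteq J$ in the same way, using only neighbors in $R_2$. Whp the following hold.

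**(i)** $J$ has maximum degree $O(\log^2l)$, and no two vertices of $L$ have three common useful neighbors in $G_+$.

**(ii)** Distinct vertices of $T$ are at distance greater than 4 in $J$.

For (i), Chernoff's inequality gives $d^*(u)=O(\log l)$ for all $u$. The expected number of useful vertices is $O(l\log l)$, and their degrees are dominated by $a+\mathrm{Bin}(l,p_+)$. So whp none has degree above $\log l$. The last assertion of (i) fails with probability at most $l^2(rq_2)^3=o(1)$.

For (ii), a shortest path of length $j\le4$ in $J$ uses $j$ distinct useful vertices. The expected number of such configurations is at most $l^{j+1}(rq_2)^j\le l^{1+o(1)}$. Given one, count the other vertices of $R_2$ that, in $G_-$, are useful and adjacent to an end of the path. This count is binomial with mean at least $(1.62-o(1))\log l$. It is below $2\sqrt{\log l}$ with probability at most $l^{-1.62+o(1)}$, which proves (ii).

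**First exposure.** Reveal the arrival times on $L\times R_2$, which determine $T$ and $J_2$. Then reveal those on $T\times R_1$. Let $Q$ be the set of vertices of $R_1$ with no $G_+$-neighbor in $T$, and reveal all arrival times at $R_1\setminus Q$. Since $|T|p_+=o(1)$, whp $|Q|\sim r/10$.

Vertices outside $T$ contribute nothing to $\Delta$ from time $p_-$ on. The exposed information therefore determines whether $p_-<\sigma\le p_+$ and, if so, the value of $\sigma$. The graph $G_-[L\setminus T,Q]$ is still a random graph with edge probability $p_-$.

**Second exposure.** Each vertex of $Q$ that is useful in $G_-$ chooses a uniform $a$-set of its neighbors as its *hyperedge*. It also chooses a uniform root in that set and a uniform color in $\{1,\dots,c\}$. Reveal only which vertices are useful, together with their roots and colors. The hyperedges are then independent, each uniform among the $a$-subsets of $L\setminus T$ containing its root.

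Let $\pi=\Pr[\mathrm{Bin}(l,p_-)\ge a]$. Counting edges at useful vertices gives $l\mu(p_-)\le r\pi(a+lp_-)$, so $r\pi=\Omega(l\log l)$. Replacing $l$ by $l-|T|$ multiplies $\pi$ by at least $1-a|T|/l$, since a random $a$-set avoids $T$ with at least that probability. Hence, given the first exposure, the number of hyperedges with a given root and color is binomial with mean $\Omega(\log l)$.

There are therefore constants $\alpha>0$ and $\beta\in(0,1/2)$ such that, with $k=\lceil\alpha\log l\rceil$, this number is below $2k$ with probability at most $l^{-2\beta}$. Let $B$ be the set of vertices of $L\setminus T$ for which this happens in some color. Whp $|B|\le l^{1-\beta}$. Given the first exposure and $|B|$, the set $B$ is uniform in $L\setminus T$. Balls of radius 2 in $J_2$ have size $O(\log^4l)$, so a union bound gives the following whp.

**(iii)** Every ball of radius 2 in $J_2$ contains fewer than $\lceil2/\beta\rceil$ vertices of $B$.

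**The initial stars.** The *load* of a vertex of $L$ is the number of chosen stars containing it. The following choices use only exposed information. Properties (i)–(iii) serve to show that they are possible, and we do not condition on those properties.

1. For each $u\in T$, choose $\min(c,d^*(u))$ stars of $G_\sigma$ through $u$ with distinct centers. By (ii), stars chosen for different $u$ are disjoint, so every load is at most $c$.
2. Process the vertices $u\in B$ in turn. While $u$ has load below $c$, add a star of $G_-$ through $u$ with an unused center in $R_2$ and all other leaves of load zero.
3. Add $c$ more stars of $G_-$, each with an unused center in $R_2$ and all leaves of load zero.

In step 2, an earlier star can obstruct a candidate center only if it was chosen for a vertex of $T$ within $J$-distance 2 of $u$, or for a vertex of $B$ within $J_2$-distance 2 of $u$. By (ii) and (iii) there are $O(1)$ such stars. By (i), each excludes at most $2a+1$ of the at least $\sqrt{\log l}$ candidates. So step 2 is possible.

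Only $O(l^{1-\beta})$ vertices lie in $T$ or have positive load. By (i), most vertices are neither among these nor $J$-adjacent to them. Any useful $R_2$-neighbor of such a vertex serves in step 3.

Steps 2 and 3 add no load to $T$, because a vertex of $T$ with load zero has no useful neighbor.

**Completion.** Let $t_0$ be the number of stars chosen. Put each $u\in L\setminus T$ into exactly $c-\mathrm{load}(u)$ of the sets $V_1,\dots,V_c$, omitting the $ac$ leaves from step 3 from $V_c$. No vertex of $B$ belongs to any $V_i$. By (C2) at time $\sigma$,
$$\sum_i|V_i|=cl-\Delta-at_0\ge a(m-t_0).$$

For each $i<c$, move fewer than $a$ of the step 3 leaves from $V_i$ to $V_c$ so that $a\mid|V_i|$, using different leaves for different $i$. Then discard fewer than $a$ vertices from $V_c$ so that $a\mid|V_c|$. This rounds the total down to a multiple of $a$. Since $m=\lfloor cl/a\rfloor$, the total is now exactly $a(m-t_0)$. Each $V_i$ misses only $O(l^{1-\beta})$ vertices of $L$.

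For each $i$ and $u\in V_i$, take $2k$ hyperedges with root $u$ and color $i$. Each independently fails to lie inside $V_i$ with probability $O(l^{-\beta})$. So whp at least $k$ lie inside, for all $u$ and $i$. Conditional on which ones do, the first $k$ for each root are independent uniform $a$-subsets of $V_i$ containing that root.

By Theorem 6, whp every $V_i$ has a perfect matching of color $i$. These matchings give $m-t_0$ stars with distinct centers in $Q$, whereas the initial centers lie outside $Q$. Every vertex of $L$ ends with load at most $c$. The $m$ stars thus form a perfect subgraph of $G_\sigma$. ∎

## 6 Summary and Future Work

For fixed $a$ and $c$, two degree conditions decide whp whether an Erdős–Rényi candidate graph has a perfect recommendation subgraph, at all relative growth rates of $l$ and $r$. For $r=o(l\log l)$, such a subgraph can whp be found in linear time whenever it exists.

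For larger $r$ we prove existence only. An efficient algorithm for all $r$ and $a\ge3$ would also find perfect matchings in random $a$-uniform hypergraphs at their threshold, for which we know no polynomial-time method. It would also be useful to let $a$ and $c$ grow, and to test experimentally how short the lists of Algorithm 1 can be on real candidate graphs.

## References

[1] A. Antikacioglu, R. Ravi and S. Sridhar. Recommendation subgraphs for web discovery. *WWW*, 2015. Theorem numbers refer to arXiv:1409.2042.

[2] A. Arulselvan, Á. Cseh, M. Groß, D. F. Manlove and J. Matuschke. Matchings with lower quotas: Algorithms and complexity. arXiv:1412.0325.

[3] H. Bast, K. Mehlhorn, G. Schäfer and H. Tamaki. Matching algorithms are fast in sparse random graphs. *Theory of Computing Systems*, 2006.

[4] B. Bollobás and A. Thomason. Random graphs of small order. In *Random Graphs '83*, North-Holland, 1985.

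[5] B. Cuckler and J. Kahn. Entropy bounds for perfect matchings and Hamiltonian cycles. *Combinatorica*, 2009.

[6] E. A. Dinic. Algorithm for solution of a problem of maximum flow in a network with power estimation. *Soviet Mathematics Doklady*, 1970.

[7] P. Erdős and A. Rényi. On random matrices. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1964.

[8] A. Frieze and X. Pérez-Giménez. The threshold for loose Hamilton cycles in random hypergraphs. arXiv:2503.05121.

[9] A. Johansson, J. Kahn and V. Vu. Factors in random graphs. *Random Structures & Algorithms*, 2008.

[10] J. Kahn. Asymptotics for Shamir's problem. arXiv:1909.06834.

[11] J. Kahn. Hitting times for Shamir's problem. arXiv:2008.01605.

[12] R. Motwani. Average-case analysis of algorithms for matchings and related problems. *Journal of the ACM*, 1994.

[13] J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 1997.

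[14] E. Shamir and E. Upfal. On factors in random graphs. *Israel Journal of Mathematics*, 1981.

[15] D. W. Walkup. Matchings in random regular bipartite digraphs. *Discrete Mathematics*, 1980.
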